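\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Strong NP-Hardness of Fair Repetitive Scheduling\\ on Three or More Identical Days}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fair repetitive scheduling, $n$ clients share one machine for $q$ days, and every client has one job per day. The daily sequences are to be chosen so that the largest total completion time of a client is as small as possible. Koren, Pinedo and Shabtay proved that this problem is weakly NP-hard for $q=3$. They asked whether it has a pseudo-polynomial algorithm for fixed $q$, and whether it stays hard when each client's processing time is the same on all days. We settle both questions: for every fixed $q\ge3$, the problem is strongly NP-hard even with day-independent processing times. Since two days can be handled in polynomial time, the bound on $q$ is best possible unless P${}={}$NP. Under the same restriction on the processing times, we also prove strong NP-hardness for total waiting time when $q=2$, and for total lateness and total tardiness for every fixed $q\ge2$.
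\end{abstract}

\section{Introduction}
When the same clients return to a facility day after day, a client who is served late on one day can be compensated on another. The model of \citet{HMNPS} captures this by adding up the service that each client receives over the planning horizon, and optimizing the outcome of the client who is worst off.

The simplest form of the model is the one in which all days are alike: each client brings the same job every day, as a patient does during a course of identical treatments. The known hardness proofs for the completion time criterion do not cover this case, because they control a client by giving it a long job on one day and an empty job on another. For a fixed number of days, they also give only weak NP-hardness. We remove both limitations and prove strong NP-hardness for every fixed number $q\ge 3$ of identical days.

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:rel} reviews earlier work and states our main theorem. Section~\ref{sec:core} develops the tools shared by its two cases, which are proved in Sections~\ref{sec:three} and~\ref{sec:four}. Section~\ref{sec:wait} treats the other criteria, and Section~\ref{sec:sum} lists what remains open.

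\section{Problem Definition}\label{sec:def}
There are $n$ clients and $q$ days. The job of client $j$ on day $i$ has processing time $p_{ij}$, possibly has a due date $d_{ij}$, and is available at time zero. A \emph{solution} consists of one sequence of the clients for each day, and the machine processes the jobs in that order without interruption. We write $C_{ij}$ for the completion time of a job, $W_{ij}=C_{ij}-p_{ij}$ for its waiting time, $L_{ij}=C_{ij}-d_{ij}$ for its lateness, and $T_{ij}=\max\{0,L_{ij}\}$ for its tardiness. The problem $1|rep|\max_j\sum_iC_{ij}$ asks for a solution minimizing the largest of the values $F_j=\sum_iC_{ij}$. The problems for the other three criteria are defined in the same way.

Processing times are \emph{day-independent} if $p_{ij}=p_j$ for all $i$ and $j$. We then call $p_j$ the \emph{size} of client $j$, and put $p(S)=\sum_{j\in S}p_j$. All sizes in this paper are positive. Given a solution, let $u(j,k)$ be the number of days on which $k$ precedes $j$, and let $u(j,j)=q$. Then $F_j=\sum_ku(j,k)p_k$, and we call $u(j,k)p_k$ the \emph{contribution} of $k$ to $F_j$. For distinct clients,
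\[
u(j,k)+u(k,j)=q\qquad\text{and}\qquad u(j,l)\le u(j,k)+u(k,l).
\]
The first relation gives a classical identity (see, e.g., \citealp{Q93}): for every solution and every set $S$ of clients,
\begin{equation}\label{eq:id}
\sum_{j\in S}p_j\sum_{k\in S}u(j,k)p_k=\frac q2\Big(p(S)^2+\sum_{j\in S}p_j^2\Big).
\end{equation}

\section{Related Work and Research Questions}\label{sec:rel}
Fairness over repeated schedules was studied by \citet{Heeger} for the number of tardy jobs. For $1|rep|\max_j\sum_iC_{ij}$, \citet{HMNPS} gave an $O(n\log n)$ algorithm for $q=2$. They also proved weak NP-hardness for every fixed $q\ge4$, and strong NP-hardness when $q$ is part of the input. The preliminary version of that paper \citep{HMNS} shows W[1]-hardness in $q$ for unary input, which does not exclude a pseudo-polynomial algorithm for each fixed $q$.

The closest work to ours is that of \citet{KPS}. They proved weak NP-hardness for completion times when $q=3$, using day-dependent processing times. They also proved weak NP-hardness for waiting times and tardiness when $q=2$, using day-independent ones. Their paper ends with two questions.
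\begin{itemize}
\item Question 1: Do the NP-hard cases with a fixed number of days admit pseudo-polynomial algorithms?
\item Question 2: What is the complexity of the completion time and lateness problems with day-independent processing times?
\end{itemize}

On the algorithmic side, \citet{HSS} obtained for the completion time criterion a $2$-approximation, a polynomial-time approximation scheme (PTAS) for fixed $q$, and a quasi-polynomial-time approximation scheme for day-independent processing times. \citet{BMUW} gave approximation algorithms for models with weights, release times and several machines.

The following theorem answers both questions for completion times. Section~\ref{sec:wait} answers them for the other criteria.

\begin{theorem}\label{thm:main}
For every fixed $q\ge3$, the $1|rep|\max_j\sum_iC_{ij}$ problem with $q$ days is strongly NP-hard, even when $p_{ij}=p_j$ for all $i$ and $j$.
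\end{theorem}

We first encode a strongly NP-hard problem in $q-1$ classes of clients of almost equal size, called the \emph{core}. The encoding works if the classes are kept apart on all days but one. We then add a constant number of clients that force this separation.

\section{Structural Lemmas and the Core of the Reduction}\label{sec:core}
From here to the end of Section~\ref{sec:four}, $q\ge3$ is fixed, $r=q-1$ and $s=q-2$.

\subsection{Two structural lemmas}
A solution is \emph{proper} if $1\le u(j,k)\le q-1$ for all $j\ne k$. The next lemma uses the exchange argument that \citet{HMNS} gave for two days.

\begin{lemma}\label{lem:proper}
Some optimal solution is proper.
\end{lemma}
\begin{proof}
Take a solution for which the list of the values $F_j$, sorted in nonincreasing order, is lexicographically smallest. Suppose that $k$ precedes $j$ on every day, and move $k$ to the position just after $j$ on day~1. The new value of $F_k$ is below the old value of $F_j$, the value of $F_j$ decreases, and no other value increases. This contradicts the choice of the solution.
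\end{proof}

Call a triple $(j,k,l)$ of distinct clients \emph{cyclic} if $u(j,k)+u(k,l)+u(l,j)=q$. Say that $k$ \emph{separates} $j$ and $j'$ on a given day if it lies between them on that day. Part~(b) below rests on the standard example of a three-dimensional order \citep{DM}.

\begin{lemma}\label{lem:sep}
Let $j$ and $j'$ be two clients.
\begin{enumerate}
\item[(a)] If $(j,k,l)$ and $(j',k,l)$ are cyclic, then $k$ and $l$ separate $j$ and $j'$ on the same days.
\item[(b)] Let $x_1,x_2,x_3,z_1,z_2,z_3$ be six further clients such that, for all $i\ne k$,
\[
u(x_i,j)=u(x_i,j')=u(j,z_i)=u(j',z_i)=u(x_i,z_i)=1,\qquad u(x_i,z_k)=2.
\]
Then none of these six clients ever separates $j$ and $j'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every day adds at least one to $u(j,k)+u(k,l)+u(l,j)$, and it adds exactly one only if the three clients appear in a rotation of the order $j,k,l$. Close the sequence of any day into a circle. The arc from $k$ to $l$ then contains neither $j$ nor $j'$, which gives the claim.

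(b) For $i\ne k$, the triples $(j,z_k,x_i)$ and $(j',z_k,x_i)$ are cyclic. These pairs $z_k,x_i$ form a connected graph, so by~(a), on each day either all six clients separate $j$ and $j'$ or none does. Suppose that all do on a day $D$, say with $j$ first. Since $u(j,z_1)=u(j',z_1)$, all six also do so on a day $D'$ with $j'$ first. On every other day each $x_i$ precedes $j$, and $j$ precedes each $z_k$. Hence $z_k$ precedes $x_i$ on both $D$ and $D'$ if $k\ne i$, while $x_i$ precedes $z_i$ on one of these two days. For two indices $i\neq k$ this is the same day. On that day $x_i$ precedes $z_i$, which precedes $x_k$, which precedes $z_k$, which precedes $x_i$. This is impossible.
\end{proof}

\subsection{The core}
All our reductions start from the following strongly NP-hard problem \citep{GJ}.
\begin{definition}
\textsc{3-Partition}: Given integers $h\ge2$, $B$ and $a_1,\dots,a_{3h}$ with $B/4<a_i<B/2$ and $\sum_ia_i=hB$, decide whether the $a_i$ can be divided into $h$ groups of sum $B$ each.
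\end{definition}

Our constructions use large parameters $L$, $H$ and $M$, which are fixed one after another. While a parameter is still free, $O^*(\cdot)$ hides a factor that is polynomial in $h$ and $B$ and does not depend on that parameter. In each case, a value polynomial in $h$ and $B$ will be large enough.

Put $t=4h$, $N=rt+1$, $\theta=t+2$ and $\Lambda=2qN\theta^r$, and let $L$ be a large multiple of $4\Lambda$. The \emph{core} $X$ consists of $N$ clients in classes $X_1,\dots,X_r$. Each of them has a \emph{label} $e_j$.
\begin{itemize}
\item Class $X_1$ has $t+1$ clients, with labels $-a_1,\dots,-a_{3h}$, $h$ copies of $B$, and one $0$.
\item Each of $X_2,\dots,X_r$ has $t$ clients, all with label $0$.
\item A client $j\in X_d$ has size $p_j=L+\Lambda e_j+\theta^d$.
\item The bound of class $X_d$ is $K_d=R_dL+\Lambda(B+1)-1$, where
\[
R_d=s\sum_{d'<d}|X_{d'}|+\sum_{d'>d}|X_{d'}|+N+q-d .
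\]
\end{itemize}
For $S\subseteq X$, the base-$\theta$ digits of $p(S)\bmod\Lambda$ are the numbers $|S\cap X_d|$. Therefore,
\begin{equation}\label{eq:tag}
\text{a set with the same total size as a union of classes is equal to that union.}
\end{equation}

A solution for the core alone is \emph{layered} if, after renumbering the days, the classes appear as consecutive blocks in the order $X_r,\dots,X_1$ on day~1, and in the order $X_1,\dots,X_r$ on days $2,\dots,q-1$. Day $q$ is unrestricted. The solution is \emph{good} if it is layered and $F_j\le K_d$ for all $d$ and all $j\in X_d$.

\begin{lemma}\label{lem:core}
The core has a good solution if and only if the \textsc{3-Partition} instance is a yes-instance.
\end{lemma}
\begin{proof}
Let $\sigma_j$ be the sum of the $q$ positions of $j$, and let $E_j=\sum_ku(j,k)e_k$. Then $0\le F_j-L\sigma_j-\Lambda E_j<\Lambda$. As $L$ is large, $j\in X_d$ meets its bound exactly when either $\sigma_j<R_d$, or $\sigma_j=R_d$ and $E_j\le B$.

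Consider a layered solution. For $j\in X_d$, let $\rho_j$ be the sum of its ranks within $X_d$ on days $1,\dots,r$, and let $\nu_j$ be its position on day $q$, counted from the end. Then
\begin{equation}\label{eq:rank}
\sigma_j-R_d=\rho_j-r+d-\nu_j .
\end{equation}
Call the solution \emph{canonical} if each class has the same internal order on days $1,\dots,r$, and the $i$th client of $X_d$ has $\nu_j=(i-1)r+d$. In that case $\sigma_j=R_d$ for all $j\in X_d$.

Every good solution is canonical. Indeed, let $\nu=(i-1)r+d$ with $1\le d\le r$. Assume inductively that the last $\nu-1$ clients of day $q$ belong to the prescribed classes and have the prescribed ranks on all other days. Let $j\in X_{d'}$ be the client with $\nu_j=\nu$. Then $\rho_j\ge r(i+1)$ if $d'<d$, and $\rho_j\ge ri$ otherwise. By~\eqref{eq:rank} we need $\rho_j-r+d'\le\nu$. This forces $d'=d$ and $\rho_j=ri$, so $j$ has rank $i$ on each of the days $1,\dots,r$.

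In a canonical solution, let $A_i$ be the sum of the first $i$ labels of $X_1$, with $A_0=0$. The labels of each class sum to zero. Hence $E_j=rA_i-A_{i-1}$ for the $i$th client of $X_1$, and $E_j=-A_i$ for the $i$th client of any other class. So a good solution exists if and only if $X_1$ can be ordered such that
\begin{equation}\label{eq:window}
A_i\ge-B\quad(i\le t)\qquad\text{and}\qquad rA_i-A_{i-1}\le B\quad(i\le t+1).
\end{equation}
Given a 3-partition, list its groups one by one, follow each group by a label $B$, and end with the label $0$. All $A_i$ lie in $[-B,0]$, so \eqref{eq:window} holds. Conversely, assume \eqref{eq:window}, and let the $i$th label be $B$. Then $(r-1)A_{i-1}+rB\le B$, so $A_{i-1}=-B$ and $A_i=0$. Thus the $h$ labels $B$ cut the $a_i$ into $h$ groups of sum $B$.
\end{proof}

\section{Hardness of $1|rep|\max_j\sum_iC_{ij}$ on three identical days}\label{sec:three}
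\begin{proof}[Proof of Theorem~\ref{thm:main} for $q=3$]
Here $R_1=R_2=3t+3$, so $K_1=K_2$. Put $\kappa=K_1-p(X)=(t+2)L+O^*(1)$, and
\[
\delta_2=\delta_4=0,\qquad\delta_1=\tfrac14L,\qquad\delta_3=\tfrac12L,\qquad\delta_5=\kappa-p(X_1)-\delta_1=\tfrac34L+O^*(1).
\]
We add nine clients to the core.
\begin{itemize}
\item The set $G$ consists of clients $g_1,\dots,g_5$. Client $g_i$ has size $H-\delta_i$, where $H$ is large compared with $tL$.
\item The set $Z$ consists of clients $z_{12},z_{13},z_{15},z_{35}$. Their sizes, denoted by the same symbols, are defined by
\begin{equation}\label{eq:z}
\begin{aligned}
z_{12}+p(X_2)&=\kappa-\delta_3,&\qquad z_{12}+z_{13}+z_{15}&=\kappa+\delta_1-\delta_3,\\
z_{13}+z_{35}&=\kappa+\delta_3-\delta_5,& z_{15}+z_{35}&=\kappa+\delta_5-\delta_1 .
\end{aligned}
\end{equation}
Up to $O^*(1)$, the four sizes are $\frac32L$, $\frac12\kappa-\frac54L$, $\frac12\kappa-\frac12L$ and $\frac12\kappa+L$.
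\item The bound is $K=P+p(G)-H+\kappa$, where $P$ is the total size of all clients.
\end{itemize}
All numbers are polynomial in $h$ and $B$, and doubling them makes them integers.

\emph{Correctness.} Write $j\to k$, and say that $j$ \emph{points to} $k$, if $j$ precedes $k$ on exactly two days. In a proper solution, $F_j=P+2p_j+\sum_{k\to j}p_k$. Define the \emph{load} of $g_i$ as the total size of the clients outside $G$ that point to it. If $g_i$ points to exactly two clients $g_k,g_l$ of $G$, then $F_{g_i}\le K$ is equivalent to
\begin{equation}\label{eq:load}
\operatorname{load}(g_i)\le\kappa+\delta_i-\delta_k-\delta_l .
\end{equation}
If $j\notin G$ points to exactly one client $g_i$ of $G$, then $F_j\le K$ is equivalent to
\begin{equation}\label{eq:one}
2p_j+\sum_{k\notin G,\ k\to j}p_k+\delta_i\le\kappa .
\end{equation}

($\Rightarrow$): Given a yes-instance, extend a good solution of the core as follows:
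\[
\begin{array}{ll}
\text{day 1:}&z_{15},\ g_4,\ g_5,\ z_{12},\ g_1,\ X_2,\ g_2,\ X_1,\ z_{13},\ z_{35},\ g_3\\
\text{day 2:}&z_{13},\ g_1,\ g_2,\ g_3,\ X_1,\ g_4,\ X_2,\ z_{12},\ z_{15},\ z_{35},\ g_5\\
\text{day 3:}&z_{35},\ g_3,\ g_5,\ X,\ z_{12},\ g_2,\ g_4,\ z_{13},\ z_{15},\ g_1 .
\end{array}
\]
This solution is proper, because good solutions are canonical. Within $G$, client $g_i$ points to $g_{i+1}$ and $g_{i+2}$ (indices modulo~5), and $z_{ik}$ points to $g_i$ and $g_k$. The clients of $X_2$ point to $g_2$ only, and those of $X_1$ to $g_4$ only. By \eqref{eq:z} and the choice of $\delta_5$, all five inequalities~\eqref{eq:load} are equalities. In particular,
\begin{equation}\label{eq:total}
p(X)+2p(Z)=5\kappa-\textstyle\sum_i\delta_i .
\end{equation}
No client of $Z$ points to a core client, so for a core client \eqref{eq:one} is just its bound $K_1$ within the core. Finally, each client of $Z$ has $F_j=8H+O^*(L)$, while $K=9H+O^*(L)$.

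($\Leftarrow$): Suppose that some solution has $\max_jF_j\le K$. By Lemma~\ref{lem:proper}, we may take it to be proper. As $H$ is large, each client outside $G$ points to at least one client of $G$, and each client of $G$ points to at least two. There are only ten pairs in $G$, so each $g_i$ points to exactly two clients of $G$ and is pointed to by the other two. Thus \eqref{eq:load} applies, and its five right-hand sides add up to~\eqref{eq:total}.

Let $T$ be the set of clients outside $G$ that point to exactly one client of $G$.

\begin{lemma}\label{lem:T}
We have $T=X$. No core client points to $g_1$, $g_3$ or $g_5$, and every core client points to all of $Z$.
\end{lemma}
\begin{proof}
The total load is at least $2p(X)+2p(Z)-p(T)$, so $p(T)\ge p(X)$ by~\eqref{eq:total}. For $j\in T$, write \eqref{eq:one} as $2p_j+\sum_{k\in T,\,k\to j}p_k+\xi_j\le\kappa$. Here $\xi_j\ge0$ collects $\delta_i$ and the terms with $k\notin T$. Multiplying by $p_j$ and summing over $T$ gives
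\[
\sum_{j\in T}p_j\Big(\tfrac32(p_j-L)+\xi_j\Big)\le p(T)\Big(\kappa-\tfrac12p(T)-\tfrac32L\Big)\le O^*(L),
\]
where we used $p(T)\ge p(X)=(2t+1)L+O^*(1)$. All sizes are at least $L-O^*(1)$, so every term on the left is at least $-O^*(L)$. Hence $p_j\le L+O^*(1)$ and $\xi_j=O^*(1)$ for all $j\in T$. The first estimate gives $T\subseteq X$, and therefore $T=X$. The second gives the remaining claims.
\end{proof}

It follows from \eqref{eq:total} that every client of $Z$ points to exactly two clients of $G$, and that all inequalities~\eqref{eq:load} are equalities.

\begin{lemma}\label{lem:odd}
None of $g_1,g_3,g_5$ ever separates two core clients, and none of $z_{13},z_{15},z_{35}$ points to $g_2$ or $g_4$.
\end{lemma}
\begin{proof}
The loads of $g_1,g_3,g_5$ come from $Z$ alone, and they differ from $\kappa$ by at most $L+O^*(1)$. Since $\kappa\ge10L-O^*(1)$, each of these loads contains exactly two of $z_{13},z_{15},z_{35}$. So each of these three clients points to two of $g_1,g_3,g_5$, and they miss different ones. By Lemma~\ref{lem:T}, we can apply Lemma~\ref{lem:sep}(b) to any two core clients, with $g_1,g_3,g_5$ as $x_1,x_2,x_3$.
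\end{proof}

The clients $g_2$ and $g_4$ have the same size, so we may assume that $g_2\to g_4$. Then $g_2$ also points to some $g_i$ with $i$ odd, and its load is $\kappa-\delta_i$. This load consists of core clients and possibly $z_{12}$, so up to $O^*(1)$ it is $0$ or $L/2$ modulo $L$. This forces $i=3$ and $z_{12}\to g_2$. By \eqref{eq:z} and~\eqref{eq:tag}, the core clients that point to $g_2$ are exactly those of $X_2$. Those of $X_1$ point to $g_4$. The load of $g_4$ is at most $\kappa<p(X_1)+z_{12}$, so $z_{12}\to g_k$ for some odd $k$. Also, $g_4\to g_l$ for some odd $l$.

We now know that the following triples are cyclic:
\[
\begin{array}{ll}
(j,g_2,g_3),\ (j,g_2,g_4)&\text{for all }j\in X_2,\\
(j,g_4,g_l),\ (j,z_{12},g_k),\ (j,z_{12},g_2)&\text{for all }j\in X_1 .
\end{array}
\]
By Lemmas~\ref{lem:sep}(a) and~\ref{lem:odd}, neither $g_2$ nor $g_4$ ever separates two clients of the same class. So all of $X_2$ precedes $g_2$ on two days, and all of $X_1$ follows $g_2$ on two days. On a common day, all of $X_2$ precedes all of $X_1$. In the same way, $g_4$ yields a day on which all of $X_1$ precedes all of $X_2$. The restriction of the solution to the core is thus layered, and it is good by~\eqref{eq:one}. Lemma~\ref{lem:core} completes the proof.
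\end{proof}

\section{Hardness of $1|rep|\max_j\sum_iC_{ij}$ on four or more identical days}\label{sec:four}
An instance with identical days cannot be padded with empty days, so larger values of $q$ need their own proof. Let $q\ge4$, so that $s\ge2$, and fix $L$ as required for Lemma~\ref{lem:core}. We first allow some clients to have individual bounds on $F_j$, and call a solution \emph{feasible} if it meets all bounds. Afterwards we remove the individual bounds one at a time.

\subsection{Separating the classes with individual bounds}
We build an instance $I_0$ by adding the following clients to the core.
\begin{itemize}
\item There are two more classes, $X_0=\{\tau\}$ and $X_{r+1}=\{\tau'\}$, with $p_\tau=1$ and $p_{\tau'}=2$. Let $X^+=X\cup\{\tau,\tau'\}$. Property~\eqref{eq:tag} also holds in $X^+$. Put
\[
K_0^+=p(X^+)+s+3,\qquad K_d^+=K_d+q+3\quad(1\le d\le r),\qquad K_{r+1}^+=s\,p(X^+)+4 .
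\]
\item There is a list of \emph{markers}, in the order
\[
x_1,\ x_2,\ x_3,\ y_0,\ y_0',\ \dots,\ y_r,\ y_r',\ z_1,\ z_2,\ z_3 .
\]
The sizes of the $x_i$, $y_d$ and $z_i$ are distinct powers $M,M^2,\dots$ of a large integer $M$, and $x_1$ has the largest one. The size of $y_d'$ is $s\,p_{y_d}+K_{d+1}^+-K_d^+$.
\end{itemize}
Define the sequences $Y=(y_0,\dots,y_r)$, $Y'=(y_0',\dots,y_r')$, and
\[
\mathcal D=(X_0,y_0,X_1,\dots,y_r,X_{r+1}),\qquad\mathcal D'=(X_{r+1},y_r',X_r,\dots,y_0',X_0).
\]
A \emph{reference solution} extends a layered solution of the core as follows:
\[
\begin{array}{ll}
\text{day 1:}&x_2,\ x_3,\ \mathcal D',\ z_2,\ z_3,\ x_1,\ Y,\ z_1\\
\text{day 2:}&x_1,\ x_3,\ \mathcal D,\ z_1,\ z_3,\ x_2,\ Y',\ z_2\\
\text{day 3:}&x_1,\ x_2,\ \mathcal D,\ z_1,\ z_2,\ Y',\ x_3,\ z_3\\
\text{days }4,\dots,q-1\text{:}&x_1,\ x_2,\ x_3,\ \mathcal D,\ z_1,\ z_2,\ z_3,\ Y'\\
\text{day }q\text{:}&\text{the markers in reverse list order},\ \tau',\ \tau,\ X .
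\end{array}
\]
The bound $K_m$ of a marker $m$ is its value $F_m$ in a reference solution. This value does not depend on the layered solution used. For $j\in X_{d'}$, a reference solution has
\begin{equation}\label{eq:lowhigh}
\big(u(j,y_d),u(j,y_d')\big)=\begin{cases}(1,2)&\text{if }d'\le d,\\(s+1,1)&\text{if }d'>d.\end{cases}
\end{equation}
The bound of $j\in X_{d'}$ is $K_{d'}^+$ plus the contribution of the markers to $F_j$ in a reference solution. By \eqref{eq:lowhigh} and the sizes of the $y_d'$, this is the same number $K$ for all $j\in X^+$.

\begin{lemma}\label{lem:base}
If the \textsc{3-Partition} instance is a yes-instance, then $I_0$ has a feasible reference solution. Conversely, if $I_0$ has a proper feasible solution, then the \textsc{3-Partition} instance is a yes-instance.
\end{lemma}
\begin{proof}
($\Rightarrow$): Extend a good solution of the core. The markers, $\tau$ and $\tau'$ meet their bounds exactly. Together, $\tau$ and $\tau'$ contribute $q+3$ to each core client, so the core clients meet their bounds too.

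($\Leftarrow$): Take a proper feasible solution. We first determine the values $u$ that involve markers. By~\eqref{eq:id}, the sum over all clients of size times (bound minus $F_j$) is the same in every solution. In a reference solution it is $O^*(1)$. In our solution all its terms are nonnegative, and all data are integers. As $M$ is large, every marker meets its bound exactly, and every other client is within $O^*(1)$ of its bound. Comparing the coefficients of the powers of $M$, we find that for every client $j$ the numbers
\begin{equation}\label{eq:coef}
u(j,x_i),\qquad u(j,z_i),\qquad u(j,y_d)+s\,u(j,y_d')
\end{equation}
are the same as in a reference solution.

Let $\Delta(j,k)$ be the deviation of $u(j,k)$ from its reference value, so that $\Delta(j,k)=-\Delta(k,j)$ and $|\Delta(j,k)|\le s$. Applying \eqref{eq:coef} in both arguments gives $\Delta(y_d,y_{d'})=-s\Delta(y_d,y'_{d'})=s^2\Delta(y_d',y_{d'}')$. Since $s^2>s$, these deviations vanish. So all values $u$ between markers equal their reference values.

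For $j\in X^+$, the last number in \eqref{eq:coef} is $2s+1$. Properness leaves only the two pairs in~\eqref{eq:lowhigh}. Call $j$ \emph{$d$-low} in the first case and \emph{$d$-high} in the second. The marker $y_d$ meets its bound exactly, so the $d$-low clients have total size $p(X_0\cup\dots\cup X_d)$. By~\eqref{eq:tag}, they are exactly the clients of $X_0\cup\dots\cup X_d$. Thus the markers contribute the same as in a reference solution. After they are deleted, every $j\in X_d$ has total completion time at most $K_d^+$.

Next we locate the markers. By Lemma~\ref{lem:sep}(b), $x_3$ precedes all of $X^+$ on $q-1$ days, and each of $z_1,z_2$ follows all of $X^+$ on $q-1$ days.
\begin{itemize}
\item The marker $y_d$ precedes $x_3$ on two days and follows $z_2$ on two days. So it precedes all of $X^+$ on one day and follows all of $X^+$ on another. By~\eqref{eq:lowhigh}, on the other $s$ days it follows the $d$-low clients and precedes the $d$-high ones. Call these days \emph{$d$-forward}.
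\item The marker $y_d'$ precedes $x_3$ on two days and follows $z_1$ on $q-1$ days. So it precedes all of $X^+$ on one day and follows all of $X^+$ on $s$ days. On the remaining day it follows the $d$-high clients and precedes the $d$-low ones. Call this day \emph{$d$-backward}.
\end{itemize}
It remains to show that these days agree for different $d$. Delete the markers. Client $\tau'$ is last on the $r$-forward days, so the bound $K_{r+1}^+$ forces it to be first on both other days. As $\tau'$ is $d$-high for every $d$, neither of these two days is $d$-forward. Hence the forward days are the same for all $d$.

Number the other two days $1$ and $q$, so that day~1 is $0$-backward. Then $\tau$ is last on day~1, and the bound $K_0^+$ forces it to precede all of $X$ on day $q$. So day $q$ is not $d$-backward for any $d<r$, and day~1 is $d$-backward for all such $d$. The restriction to $X$ is therefore layered. It is good, because $\tau$ and $\tau'$ contribute $q+3$ to each core client. Now apply Lemma~\ref{lem:core}.
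\end{proof}

\subsection{Removing the individual bounds}
In each instance constructed below, the markers in a final segment of the list are \emph{special} and have individual bounds. All other clients are \emph{plain} and share one bound. In $I_0$, all markers are special.

Assign a day to each marker by $\lambda(x_i)=\lambda(z_i)=i$, $\lambda(y_d)=1$ and $\lambda(y_d')=2$. Call a solution \emph{orderly} if day $q$ begins with the special clients in reverse list order, and every day $i<q$ ends with the special clients $m$ that have $\lambda(m)=i$, in list order. Reference solutions are orderly.

As long as there are special clients, let $m$ be the first of them. We apply a \emph{preparing step} and then a \emph{converting step}. The converting step makes $m$ plain. The preparing step ensures that the numbers entering the converting step have known proportions.

Each step adds clients $\alpha,\beta,\gamma,v$ to the current instance $I$, and a converting step also adds a client $w$. The same letters denote their sizes, with $w=0$ in a preparing step. The clients of $I$ are called \emph{old}. Choose distinct days $D,D'\in\{1,2,3\}$ such that $\lambda(m)=D$ in a preparing step, and $\lambda(m)\notin\{D,D'\}$ in a converting step.

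Consider an orderly solution of $I$. Let $S_i$ be the block of special clients prescribed for day $i$, and let $O_i$ be the rest of that day's sequence. The \emph{extension} of this solution is
\[
\begin{array}{ll}
\text{day }q\text{:}&S_q,\ v,\ \gamma,\ \alpha,\ w,\ \beta,\ O_q\\
\text{day }D\text{:}&\beta,\ \gamma,\ O_D,\ w,\ \alpha,\ v,\ S_D\\
\text{day }D'\text{:}&\alpha,\ O_{D'},\ w,\ \beta,\ v,\ \gamma,\ S_{D'}\\
\text{any other day }i\text{:}&\alpha,\ \beta,\ O_i,\ w,\ v,\ \gamma,\ S_i .
\end{array}
\]
In a converting step we make one change: on day $q$, client $m$ moves from the end of $S_q$ to the position between $\alpha$ and $w$. The order of the old clients is preserved on every day.

For $j\notin\{\alpha,\beta,\gamma\}$, let $c(j)=(u(\alpha,j),u(\beta,j),u(\gamma,j))$. In an extension, this vector takes the following value $c^\circ(j)$:
\[
\begin{array}{l|c@{\qquad}l|c}
\text{old and plain}&(1,1,s)&\text{remains special, }\lambda(j)=D&(1,2,s+1)\\
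v&(1,1,s+1)&\text{remains special, }\lambda(j)=D'&(2,1,s)\\
w&(1,2,s)&\text{remains special, any other }\lambda(j)&(2,2,s)\\
m\text{, when converted}&(1,2,s-1)&&
\end{array}
\]
Moreover, $u(j,v)=u(j,w)=1$ for all old $j$, except that $u(m,v)=2$ in a converting step.

Let $K$ be the plain bound of $I$, let $K_m$ be the bound of $m$ in $I$, and let $P$ be the total size of $I$. Put $(Q_1,Q_2,Q_3)=\sum_{j\text{ old}}p_jc^\circ(j)$. Let $U$ be the size of $x_1$ in the very first step, and the size of the previous client $\gamma$ in every later step. The new sizes are defined by
\begin{equation}\label{eq:sizes}
\begin{gathered}
\gamma=MU,\qquad\beta-\gamma=K-Q_2-w,\qquad\alpha-s\beta=K-Q_1,\\
sv+(2s-1)w=qK-Q_1-sQ_2-Q_3,
\end{gathered}
\end{equation}
together with $v+w=2K-K_m-Q_2$ in a converting step. In the new instance $I'$, the bound of every old client is raised by the contribution that the new clients make to it in an extension. The plain bound becomes
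\[
K'=K+(q-1)(\alpha+\beta)+2\gamma+v+w,
\]
and the new clients receive this bound. In a converting step, the equations give $\beta-\gamma-v=K_m-K$. This says precisely that the new bound of $m$ is $K'$, so $m$ becomes plain.

We need the leading terms of these numbers. In the following table, an entry $a$ stands for $aU+O^*(U/M)$. From now on we write $o(U)$ for such error terms.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&\text{first step}&\text{later preparing step}&\text{converting step}\\\hline
P&1&q&q\\
K&s+1&s^2+2s+3&s^2+2s+3\\
(Q_1,Q_2,Q_3)&(1,2,s+1)&(q,q,sq)&(q,q,sq)\\
K-K_m&&&2\\\hline
v&s&q(s^2+2)/s&s^2+3-\frac4{s-1}\\
w&0&0&s+\frac4{s-1}\\
\beta-\gamma&s-1&s^2+s+1&s^2+1-\frac4{s-1}
\end{array}
\]
The table follows by induction on the steps. In the first step, only $x_1$ contributes to the upper half. In later steps, only the previous $\alpha,\beta,\gamma$ do, and their sizes are $sU$, $U$ and $U$ up to $o(U)$. The entry for $K-K_m$ holds because $c^\circ(m)=(1,2,s+1)$ in the preceding preparing step. The lower half is obtained by solving the defining equations.

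In particular, all new sizes and $\beta-\gamma$ are at least $U-o(U)$, and $Q_1-P=o(U)$. In a converting step, $|v-w|\ge3U-o(U)$. Finally,
\begin{equation}\label{eq:long}
(q-1)g+P>K\qquad\text{for }g=v,\text{ and for }g=w\text{ in a converting step.}
\end{equation}

\begin{lemma}\label{lem:step}
If $I$ has an orderly feasible solution, then so does $I'$. Every proper feasible solution of $I'$ restricts to a proper feasible solution of $I$.
\end{lemma}
\begin{proof}
For a vector $c$, put $\omega(c)=sc_1+c_2+c_3$. The clients $\alpha,\beta,\gamma$ contribute $(q^2-\omega(c(j)))\gamma+O(U)$ to any other client $j$. Also,
\[
K'=(q^2-2s-1)\gamma+O(U)=(qs+3)\gamma+O(U).
\]

($\Rightarrow$): The extension is orderly, and the old clients meet their bounds by definition. So do $v$ and $w$, since their vectors have $\omega=2s+2$. The remaining three values are
\begin{align*}
F_\alpha&=q\alpha+\beta+2\gamma+v+w+Q_1,\\
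F_\beta&=(q-1)\alpha+q\beta+\gamma+v+2w+Q_2,\\
F_\gamma&=s\alpha+(q-1)\beta+q\gamma+(s+1)v+sw+Q_3,
\end{align*}
and all of them equal $K'$ by~\eqref{eq:sizes}.

($\Leftarrow$): Take a proper feasible solution of $I'$. We show in three stages that $c(j)=c^\circ(j)$ for all $j$.

\emph{The clients $\alpha,\beta,\gamma$.} Comparing multiples of $\gamma$ in $F_\alpha\le K'$ gives $u(\alpha,\beta)+u(\alpha,\gamma)\le3$. If $u(\alpha,\beta)=1$, then $F_\beta\ge(qs+2+u(\beta,\gamma))\gamma-O(U)$, so $u(\beta,\gamma)=1$. Likewise, $u(\alpha,\gamma)=1$ implies $u(\gamma,\beta)=1$. These cannot both happen, so $(u(\alpha,\beta),u(\alpha,\gamma))$ is $(1,2)$ or $(2,1)$. In the second case,
\[
F_\alpha\ge q\alpha+2\beta+\gamma+v+w+P=K'+(\beta-\gamma)-(Q_1-P)>K'.
\]
Hence the values $u$ among $\alpha,\beta,\gamma$ are as in an extension. With $\Delta(j)=c(j)-c^\circ(j)$, the bounds of these three clients now say that
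\begin{equation}\label{eq:budget}
\sum_{j\notin\{\alpha,\beta,\gamma\}}p_j\Delta_i(j)\le0\qquad(i=1,2,3).
\end{equation}
The bounds of the other clients give $\omega(\Delta(j))\ge0$ for old $j$, and $\omega(c(j))\ge2s+1$ for $j\in\{v,w\}$.

\emph{The clients $v$ and $w$.} The first two inequalities in \eqref{eq:budget} can be written with nonnegative terms:
\begin{equation}\label{eq:budget2}
\sum_jp_j(c_1(j)-1)\le Q_1-P=o(U),\qquad\sum_jp_j(c_2(j)-1)\le w+Q_2-P .
\end{equation}
So $c_1(j)=1$ whenever $p_j\ge U/2$. If $c_2(v)=1$, let $g=v$. Otherwise, \eqref{eq:budget2} and the table show that the step is converting, that $v<w$, and that $c_2(w)=1$. In that case let $g=w$. Either way, $g\ge v$ and $c_1(g)=c_2(g)=1$. If $c_3(g)\le s$, then $F_g\ge K'-K+(q-1)g+P$, which exceeds $K'$ by~\eqref{eq:long}. Hence $c(g)=(1,1,s+1)$. In a preparing step, this means that $\Delta(v)=0$.

Suppose that the step is converting. Let $j\ne g$ have $c_1(j)=1$ and $\omega(c(j))=2s+1$, and put $k=c_2(j)$. Then $u(j,\gamma)=k+1$ and $u(g,\gamma)=1$, so $u(j,g)\ge k$. The new clients therefore contribute at least
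\begin{equation}\label{eq:excess}
K'-K+(k-1)(g-\beta+\gamma)
\end{equation}
to $F_j$, where $g-\beta+\gamma\ge K-K_m=2U+o(U)$. If $j$ is the other one of $v$ and $w$, then \eqref{eq:excess} counts its own size only once. We would get $F_j\ge K'-K+(q-1)p_j+P>K'$. So both $v$ and $w$ have $\omega(c)\ge2s+2$.

In both kinds of step, we now have $\omega(\Delta(j))\ge0$ for all $j$. Adding the inequalities~\eqref{eq:budget} with weights $s,1,1$ shows that all three are equalities, and that $\omega(\Delta(j))=0$ for all $j$.

Return to a converting step, and let $j$ be one of the previous $\alpha,\beta,\gamma$. The lower bound~\eqref{eq:excess} applies to each of these three clients. By~\eqref{eq:id}, the size-weighted average of their total completion times among themselves is already $(s^2+2s+3)U+o(U)=K+o(U)$. So the new clients contribute at most $K'-K+o(U)$ to each of them. This forces $c_2(j)=1$, and then $u(j,v)=u(j,w)=1$. Consequently $c_2(v)\le u(\beta,j)+u(j,v)=2$, and likewise $c_2(w)\le2$. Equality in the second part of~\eqref{eq:budget2} reads
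\[
(c_2(v)-1)v+(c_2(w)-1)w=w+o(U).
\]
Since $|v-w|\ge3U-o(U)$, we get $c_2(v)=1$ and $c_2(w)=2$. Thus $\Delta(v)=\Delta(w)=0$.

\emph{The old clients.} We are left with $\sum_{j\text{ old}}p_j\Delta(j)=0$. As $\omega(\Delta(j))=0$, the vector $\Delta(j)$ vanishes once its first two coordinates do. These two coordinates are nonnegative for the plain clients of $I$, and at least $-1$ for the special ones. Every client added in an earlier step is plain and, by the table, larger than all markers together. So $\Delta(j)=0$ for those clients.

The clients of $X^+$ add only $O^*(1)$ to the sum. Comparing powers of $M$ gives $\Delta(x_i)=\Delta(z_i)=0$ and $\Delta(y_d)=-s\Delta(y_d')$. So every coordinate of $\Delta(y_d)$ is a multiple of $s$. The vector $c^\circ(y_d)$ has second coordinate $2$ or third coordinate $s$. By properness, the deviation in that coordinate is less than $s$ in absolute value, so it is zero. The other one of $\Delta_2(y_d),\Delta_3(y_d)$ then equals $-s\Delta_1(y_d)$. It is a multiple of $s^2$ of absolute value at most $s$, so it is zero too. Hence $\Delta(y_d)=\Delta(y_d')=0$. Only the clients of $X^+$ remain. They are plain, so their deviations vanish as well.

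We have shown that $\alpha,\beta,\gamma$ contribute to every old client $j$ exactly as in an extension. Also, $u(j,v)\ge1$ and $u(j,w)\ge1$. In a converting step, $u(m,v)\ge u(m,\gamma)-u(v,\gamma)=2$. So deleting the new clients lowers each $F_j$ by at least the amount by which its bound was raised. The resulting solution of $I$ is feasible, and it is still proper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $q\ge4$]
There are $2q+6$ markers. After two steps for each of them, we obtain an instance with day-independent processing times in which all clients have the same bound. As $q$ is fixed, all numbers are polynomial in $h$ and $B$. They have a common denominator that depends only on $q$, so we can scale them to integers.

If the \textsc{3-Partition} instance is a yes-instance, then Lemmas~\ref{lem:base} and~\ref{lem:step} give a feasible solution of the final instance. Conversely, if the final instance has a feasible solution, then it has a proper one by Lemma~\ref{lem:proper}. Repeated use of Lemma~\ref{lem:step} gives a proper feasible solution of $I_0$, and Lemma~\ref{lem:base} gives a 3-partition.
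\end{proof}

The objective values in our instances are polynomially bounded integers. So the PTAS of \citet{HSS} for fixed $q$ cannot be made fully polynomial, in the following sense.

\begin{corollary}
Unless P${}={}$NP, there is no fully polynomial-time approximation scheme for $1|rep|\max_j\sum_iC_{ij}$ for any fixed $q\ge3$, even when $p_{ij}=p_j$ for all $i$ and $j$.
\end{corollary}

\section{Hardness of $1|rep|\max_j\sum_iW_{ij}$ on two identical days}\label{sec:wait}
\citet{KPS} encode \textsc{Partition} with two big clients. We extend their construction to $h$ big clients.

\begin{theorem}\label{thm:wait}
The $1|rep,q=2|\max_j\sum_iW_{ij}$ problem is strongly NP-hard, even when $p_{ij}=p_j$ for all $i$ and $j$.
\end{theorem}
\begin{proof}
From an instance of \textsc{3-Partition}, we build the following instance.
\begin{itemize}
\item There are $3h$ small clients, of sizes $a_1,\dots,a_{3h}$.
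\item There are $h$ big clients, each of size $H=(h+2)B$.
\item The bound on the total waiting time is $K=(h-1)H+(h+1)B$.
\end{itemize}

\emph{Correctness.} ($\Rightarrow$): Form $h$ blocks, each consisting of one group of the partition followed by one big client. Process the blocks in some order on day~1 and in the opposite order on day~2, keeping the order inside each block. Every client waits once for each other block, and for at most $2B$ in total inside its own block. This adds up to at most $(h-1)(H+B)+2B=K$.

($\Leftarrow$): In a solution that meets the bound, every client waits for at most $h-1$ big jobs over the two days. For the big clients these numbers add up to $h(h-1)$, so each equals $h-1$. Hence the big clients appear in opposite orders on the two days, and each of them waits at most $(h+1)B$ for small jobs.

A small client precedes at least $h+1$ of the $2h$ big jobs. In terms of the order of the big clients on day~1, it precedes a suffix on day~1 and a prefix on day~2. So it precedes every big client at least once, and some big client twice. Assign it to one that it precedes twice. Each big client waits $hB$ for one job of every small client, so the clients assigned to it have total size at most $B$. The $h$ totals add up to $hB$, so each equals $B$.
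\end{proof}

\begin{corollary}
For every fixed $q\ge2$, the problems $1|rep|\max_j\sum_iL_{ij}$ and $1|rep|\max_j\sum_iT_{ij}$ are strongly NP-hard, even with day-independent processing times and due dates. If processing times may depend on the day, then $1|rep|\max_j\sum_iW_{ij}$ is strongly NP-hard for every fixed $q\ge2$.
\end{corollary}
\begin{proof}
For $q=2$, take $d_{ij}=p_j$ in Theorem~\ref{thm:wait}, so that $L_{ij}=T_{ij}=W_{ij}$. For $q\ge3$, take $d_{ij}=0$ in Theorem~\ref{thm:main}, so that $L_{ij}=T_{ij}=C_{ij}$. \citet{KPS} use the same substitutions for tardiness. For waiting times, add $q-2$ days with zero processing times to the instances of Theorem~\ref{thm:wait}.
\end{proof}

\section{Summary and Open Questions}\label{sec:sum}
Together with the two-day algorithm of \citet{HMNPS}, our results classify the completion time problem for every fixed number of days. It is polynomial for $q\le2$ and strongly NP-hard for $q\ge3$, whether or not the days are identical. For lateness and tardiness, strong NP-hardness on identical days begins at $q=2$. Two questions are left by this work.
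\begin{itemize}
\item For waiting times on identical days, we proved strong NP-hardness only for $q=2$. Does it hold for every fixed $q\ge3$?
\item Our reductions use an unbounded number of distinct sizes. Is the completion time problem on a fixed number of identical days polynomial when the number of distinct sizes is also fixed?
\end{itemize}

\end{document}
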